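# Estimating Implicit Regularization: A Proof with One Random Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching estimates the implicit regularization of a trained network by regressing its loss gradient on candidate regularizer gradients. Rudoler, Tan, Hooker and Kording bound the error of this estimator using an $\epsilon$-net. Here we prove their theorem, with slightly smaller constants, by testing the noise against one random point of the unit ball. The dimension enters only through the fact that a ball of radius $1/4$ fills a fraction $4^{-r}$ of the unit ball in $\mathbb R^r$. The proof needs no net, union bound, Gaussian integral or entropy inequality.

## 1 Introduction

Training procedures often behave as though a penalty had been added to the loss. Rudoler et al. [1] estimate such penalties by least squares. Their main guarantee (Theorem 1, Appendix B.1) says that the stochastic error in $r$ fitted coefficients is of order $\sqrt{r/p_{\mathrm{eff}}}$, where $p_{\mathrm{eff}}$ is a count of network parameters adjusted for correlation.

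The difficulty is that the noise is controlled in each *fixed* direction, while the error depends on the direction in which the noise happens to point. Existing proofs either cover all directions with a net [1, 2] or average exponential moments over them [3, 4, 5]. The shortest that we know uses the Gaussian averaging of Hsu, Kakade and Zhang [3]. Appendix A compares these arguments with ours.

It is enough to guess the direction. A random guess succeeds with probability at least $4^{-r}$, which is within the factor $5^r$ that the theorem allows. The shrunken ball behind this estimate is a known device, used by Blum and Kalai [6] for portfolios and later inside PAC-Bayes bounds [5, 7]. We apply it directly to the tail event.

This note offers two things:

- **A simpler proof.** Section 2 proves the full theorem from the normal equations, a scalar Chernoff bound and one ratio of volumes.
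- **An alternative by calculus.** Appendix B obtains a better dependence on $r$ from the second-derivative test. Section 2 does not use it.

## 2 Bounding the estimation error

### 2.1 Framework and guarantee

**Setup.** Let $b\in\mathbb R^p$ be the negative loss gradient at the trained weights. Let the columns of $\Phi\in\mathbb R^{p\times r}$ be the gradients of the candidate regularizers at those weights. The estimator is
$$
\hat\Lambda\in\operatorname*{argmin}_{\Lambda\in\mathbb R^r}\|\Phi\Lambda-b\|.
$$
Norms are Euclidean, and all probabilities are conditional on $\Phi$. The hypotheses are those of [1].

**Assumption 1 (Endpoint model).** We have $b=\Phi\Lambda^\star+\xi+a$, where $\Lambda^\star$ and $a$ are deterministic, and the following hold.

- (Noise) For some $\sigma\ge0$ and $\Sigma\succeq0$, we have $\mathbb E e^{v^\top\xi}\le e^{\sigma^2v^\top\Sigma v/2}$ for all $v\in\mathbb R^p$.
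- (Conditioning) $\Phi^\top\Phi\succeq p\kappa I$ for some $\kappa>0$.

Put
$$
Q=\Phi(\Phi^\top\Phi)^{-1/2},\qquad \rho=\lambda_{\max}(Q^\top\Sigma Q),\qquad \alpha=\frac{\|Q^\top a\|}{\sqrt p}.
$$
Thus $\rho$ and $\alpha$ measure the noise correlation and the bias within the span of the candidates.

**Theorem 1 (PAC bound for linear regularizer families).** *Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\hat\Lambda-\Lambda^\star\|\le\frac{2\sigma\sqrt{2\rho}}{\sqrt\kappa}\sqrt{\frac{r\log4+\log(1/\delta)}{p}}+\frac{\alpha}{\sqrt\kappa}.
$$

The bound in [1] is the same expression with the larger numerator $r\log5+\log(2/\delta)$, so it follows. The effective parameter count is $p_{\mathrm{eff}}=p/\rho$.

### 2.2 Proof by one random direction

**Guessing the direction.** Let $B$ be the closed unit ball of $\mathbb R^r$.

**Lemma 1.** *For every random vector $Z\in\mathbb R^r$ and every $s\ge0$,*
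$$
\mathbb P(\|Z\|>2s)\le4^r\sup_{u\in B}\mathbb P(u^\top Z>s).
$$

*Proof.* Draw $U$ uniformly from $B$, independently of $Z$. If $\|z\|>2s$, the ball $\frac34\frac{z}{\|z\|}+\frac14B$ lies in $B$, so it contains $U$ with probability $4^{-r}$. Each of its points $u$ satisfies $u^\top z\ge\frac34\|z\|-\frac14\|z\|>s$. Hence
$$
4^{-r}\,\mathbb P(\|Z\|>2s)\le\mathbb P(U^\top Z>s)\le\sup_{u\in B}\mathbb P(u^\top Z>s),
$$
where the first inequality conditions on $Z$ and the second on $U$. ∎

**Returning to the regression.**

*Proof of Theorem 1.* Set $Z=Q^\top\xi$. The normal equations give $(\Phi^\top\Phi)^{1/2}(\hat\Lambda-\Lambda^\star)=Z+Q^\top a$, and therefore
$$
\sqrt{p\kappa}\,\|\hat\Lambda-\Lambda^\star\|\le\|Z\|+\alpha\sqrt p. \tag{1}
$$

Let $s=\sigma\sqrt{2\rho\log(4^r/\delta)}$ and fix $u\in B$. Markov's inequality and the noise assumption with $v=tQu$ give
$$
\mathbb P(u^\top Z>s)\le\inf_{t>0}e^{-ts+t^2\sigma^2\rho/2}=4^{-r}\delta .
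$$
(If $\sigma^2\rho=0$, then $\mathbb E e^{tu^\top Z}\le1$ for all $t>0$, so the probability is zero.)

By Lemma 1, $\|Z\|\le2s$ with probability at least $1-\delta$. Substituting this in (1) proves the theorem. ∎

## 3 Conclusions

The guarantee for gradient matching reduces to computing the probability of one event, $\{U^\top Z>s\}$, in two orders. Sub-Gaussianity is used once, for a scalar tail at a single level. Any other tail bound that is uniform over directions can be put in its place, since Lemma 1 makes no moment assumption.

Our aim is simplicity, and the constants are not the best known: those of [3] are smaller. The nonparametric and single-trajectory bounds in [1] are separate results that we do not treat.

## Appendix A. Related work on bounding sub-Gaussian norms

The reduction (1) is standard least-squares algebra and is also the starting point in [1]. The proofs differ in how they bound $\|Z\|$. When $\sigma^2\rho>0$, dividing $Z$ by $\sigma\sqrt\rho$ lets us assume
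$$
\mathbb E e^{v^\top Z}\le e^{\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^r. \tag{2}
$$
Lemma 1 then gives $\mathbb P(\|Z\|>t)\le4^re^{-t^2/8}$.

**Nets.** The proof in [1] follows the textbook route [2, Theorem 1.19]. Written in full, it chooses a maximal separated set, counts it by packing disjoint balls, compares the norm with a maximum over that set, and takes a union bound. Lemma 1 keeps only the volume scaling and the scalar tail from this argument.

**Gaussian averaging.** Hsu, Kakade and Zhang [3] introduce an independent standard Gaussian vector $g$, and they also apply their bound to fixed-design regression. Stripped down to what Theorem 1 needs, their argument is Markov's inequality applied to
$$
\mathbb E e^{\|Z\|^2/4}=\mathbb E e^{g^\top Z/\sqrt2}\le\mathbb E e^{\|g\|^2/4}=2^{r/2}.
$$
This also takes only a few lines, so our gain over it lies in what the proof uses. Its two equalities are the closed forms of the Gaussian and chi-squared moment generating functions. It passes through an exponential moment of $\|Z\|^2$, and it needs (2) at every scale of $v$. Lemma 1 shares the idea of an independent random test vector. It replaces both integral evaluations by $\operatorname{vol}(B/4)=4^{-r}\operatorname{vol}(B)$ and works with the tail event itself.

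**Spherical averaging.** Liu, Power and Chen [4] average the moment generating function over the sphere. They then bound that average from below using an inequality for ratios of Bessel functions. Using the solid ball reduces our corresponding step to an inclusion of sets.

**Shrunken copies and PAC-Bayes.** Blum and Kalai [6] compute the volume of a shrunken simplex around the best portfolio. Zhivotovskiy [5, Proposition 2] uses small balls inside a larger ball as posteriors in a bound for sample covariance matrices. Lee, Yun and Jun [7] use shrunken copies of a convex parameter set to build confidence sequences. These are the closest precedents for our geometry. The last two pass through exponential moments and the variational formula for relative entropy, neither of which appears in Lemma 1. We know of no earlier proof in this direct form, although so elementary a lemma may be folklore.

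## Appendix B. A second proof by the second-derivative test

Volume and auxiliary randomness can both be avoided. The following argument uses classical exponential tilting, with the tilt chosen by maximization. The dimension enters as the trace of a Hessian.

**Proposition 1.** *Under (2), $\mathbb P(\|Z\|>t)\le e^{r/4}e^{-t^2/8}$ for every $t\ge0$.*

Used in place of Lemma 1, this gives Theorem 1 with $r/4$ instead of $r\log4$. (When $\sigma^2\rho=0$, we have $Z=0$ almost surely and (1) suffices.)

*Proof.* Let $A=\{\|Z\|>t\}$. We may assume $\mathbb P(A)>0$. Define
$$
F(v)=\log\mathbb E\big[\mathbf 1_Ae^{v^\top Z}\big]-\|v\|^2 .
$$
All exponential moments of $Z$ are finite, so $F$ is smooth and we may differentiate under the expectation. By (2), $F(v)\le-\|v\|^2/2$. Hence $F$ attains its maximum at some $w$, and
$$
\log\mathbb P(A)=F(0)\le F(w)\le-\|w\|^2/2 .
$$

Let $\tilde{\mathbb P}$ be the probability measure with density proportional to $\mathbf 1_Ae^{w^\top Z}$ with respect to $\mathbb P$. The conditions $\nabla F(w)=0$ and $\nabla^2F(w)\preceq0$ say that, under $\tilde{\mathbb P}$, the vector $Z$ has mean $2w$ and covariance at most $2I$. Since $\tilde{\mathbb P}(A)=1$,
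$$
t^2\le\tilde{\mathbb E}\|Z\|^2\le4\|w\|^2+2r\le8\log\frac1{\mathbb P(A)}+2r .
$$
Rearranging gives the claim. ∎
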